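\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathrm{Gap}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\title{Polynomial-Time Training of GFlowNets\\ up to the Computational Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Flow Networks (GFlowNets) are meant for spaces that are too large to enumerate. However, existing accuracy guarantees for their gradient training either use parameters for every state or assume that coverage, conditioning, and a tangent-space residual remain under control along the run. We prove an unconditional polynomial-time guarantee for a model of polynomial size. We first show that on-policy Trajectory Balance descends a gradient-dominated objective whenever the model approximates the target policy and satisfies a Remez inequality with any positive exponent. Then, we prove such an inequality for sums of local lookup tables, with constants independent of the model size and the parameters. Finally, we apply these results to Ising rewards with $n$ spins, maximum degree $\Delta$, bounded fields, and couplings of either sign bounded by $\beta$. If $(\Delta-1)\tanh\beta<1$, then $\mathrm{poly}(n/\delta)$ steps of projected SGD, each using one on-policy trajectory, learn the probability of every configuration within a factor $e^{\pm\delta}$ with high probability. If $(\Delta-1)\tanh\beta>1$, no efficient method achieves this unless $\mathrm{NP}=\mathrm{RP}$. On lattices, the guarantee holds under strong spatial mixing.
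\end{abstract}

\section{Introduction}

Generative Flow Networks (GFlowNets, \cite{bengio21,bengio23}) are trained to draw objects with probability proportional to a reward that can be evaluated but not normalized. They have been applied to molecule design \cite{bengio21}, discrete energy-based models \cite{zhang22}, and optimization on graphs \cite{zhang23}. In each case the number of objects is exponential, so training sees a negligible fraction of them.

A GFlowNet builds an object step by step along a directed acyclic graph (DAG). A standard way to train it is to sample a trajectory from the current policy and take a gradient step on the Trajectory Balance (TB) loss \cite{malkin22}. In expectation this is a descent step on a reverse KL divergence \cite{richter20,malkin23}, as in the variational autoregressive networks of statistical physics \cite{wu19}.

It is not clear why this procedure should work on a large space. The objective is nonconvex. The initial policy is typically almost singular with respect to the target, and later policies select their own training data. A compact model must therefore be accurate on states that it has never visited. This leads to three questions:
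\begin{enumerate}
\item \textit{If the model can represent the target policy, what else is needed for approximate stationary points to be accurate?}
\item \textit{Can the error on the sampler's own trajectories control the error on all trajectories?}
\item \textit{For a natural family of rewards, does gradient training succeed in polynomial time throughout the range in which any algorithm can?}
\end{enumerate}

Earlier analyses leave these questions open. The convergence results of Yu \cite{yu25} and Brunswic \cite{brunswic26} concern flows parameterized edge by edge or state by state. Hu, Chen, Li, and Huang \cite{hu26} treat general models. They bound the error by a tangent-space residual, called parameterization incompleteness, under assumptions on coverage, Fisher conditioning, and sampler drift. They show that the residual vanishes for tabular models, and they leave the verification of their assumptions in practical models to future work. Their decomposition is our starting point. For on-policy TB on $n$ bits, however, their coverage ratio can be exponential in $n$, and the residual can be of order $\sqrt n$ even when the target is exactly representable. Appendix~\ref{app:related} discusses further work.

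We answer the three questions for on-policy TB with a separate linear output layer at each step:
\begin{enumerate}
\item \textbf{Realizability implies gradient domination.} On any graded DAG, the KL divergence is at most a polynomial multiple of the stationarity gap, plus the error of approximating the target policy. Apart from boundedness, the only further hypothesis is a Remez inequality, which bounds the largest logit error by some positive power of its on-policy mean square (Theorem~\ref{thm:landscape}).

\item \textbf{On-policy error controls uniform error.} We prove this inequality for sums of lookup tables on connected subsets of a bounded-degree graph. Its constants do not depend on the number of variables or on the size of the tables (Theorem~\ref{thm:remez}).

\item \textbf{Training reaches the computational phase transition.} Projected SGD on this model learns every bounded-field Ising reward in the tree-uniqueness regime in polynomial time, with multiplicative accuracy at every configuration (Theorem~\ref{thm:main}). This matches the known hardness threshold \cite{sly14,galanis16}. No assumption is made about the iterates. The learner knows the graph, and it accesses the couplings only through reward values.
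\end{enumerate}

Efficient samplers designed for these spin systems are already known \cite{weitz06,zhang11,chen21}. The new fact is that gradient training of a GFlowNet attains the same threshold, without target samples, Markov chain moves, annealing, or added exploration.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:landscape} proves gradient domination, and Section~\ref{sec:remez} gives the Remez inequality. Section~\ref{sec:convergence} derives the polynomial-time guarantees.

\section{Preliminaries}
\label{sec:prelim}

Let $R>0$ be a reward on a finite set $\mathcal X$, and put $Z=\sum_xR(x)$ and $p_R=R/Z$. The DAG is \textbf{graded}: its states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\ldots,\mathcal S_n=\mathcal X$, and step $i$ follows an edge from $\mathcal S_{i-1}$ to $\mathcal S_i$. Every state lies on a complete trajectory $\tau=(s_0,\ldots,s_n)$. We assume $n\ge2$ and write $[n]=\{1,\ldots,n\}$.

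A fixed positive backward policy $P_B$ defines
\[
p_B(\tau)=p_R(s_n)\prod_{i=1}^nP_B(s_{i-1}\mid s_i).
\]
This law is also Markov in the forward direction. Its forward kernel $P^*$ is the \textbf{target policy}.

\paragraph{Forward Policy.}
For $s\in\mathcal S_{i-1}$, let
\[
P_\theta(s'\mid s)\propto\exp f_\theta(s,s'),\qquad f_\theta(s,s')=u_i^\top\phi(s,s';w).
\]
Each step has its own linear \textbf{head} $u_i$. The features may depend, twice continuously differentiably, on a shared trainable block $w$, which may also be absent. The parameter $\theta=(w,u_1,\ldots,u_n)$ ranges over a product $\Theta=W\times U_1\times\cdots\times U_n$ of compact convex sets. Write $p_\theta$ for the trajectory law and $p_\theta^\top$ for its terminal marginal.

\paragraph{Trajectory Balance.}
Define
\[
\ell_\theta(s,s')=\log\frac{P_\theta(s'\mid s)}{P^*(s'\mid s)},\qquad
\ell_\theta(\tau)=\sum_{i=1}^n\ell_\theta(s_{i-1},s_i),\qquad
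\cK(\theta)=\KL(p_\theta\|p_B).
\]
With a trainable estimate $z$ of $\log Z$, the TB loss is $\frac12h_{\theta,z}(\tau)^2$, where
\[
h_{\theta,z}(\tau)=z+\log\frac{p_\theta(\tau)}{R(s_n)\prod_iP_B(s_{i-1}\mid s_i)}=z-\log Z+\ell_\theta(\tau).
\]

\paragraph{On-Policy Training.}
We study SGD on this loss with a constant step size $\eta$ and Euclidean projection $\Pi_\Theta$. At iteration $t$, draw $\tau_t\sim p_{\theta_t}$, put $h_t=h_{\theta_t,z_t}(\tau_t)$, and update
\begin{equation}
\theta_{t+1}=\Pi_\Theta\bigl(\theta_t-\eta h_t\nabla_\theta\log p_{\theta_t}(\tau_t)\bigr),\qquad
z_{t+1}=z_t-\eta h_t.
\label{eq:sgd}
\end{equation}
The score has mean zero, so the stochastic gradient in $\theta$ has mean $\nabla\cK(\theta_t)$ for every value of $z_t$. We measure stationarity by
\[
\Gap(\theta)=\max_{\theta'\in\Theta}\langle\nabla\cK(\theta),\theta-\theta'\rangle\ge0.
\]

\paragraph{Spin Systems.}
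In the applications, $\mathcal X=\{\pm1\}^n$, states are prefixes, and step $v$ assigns $x_v$. Trajectories are then identified with configurations. We write
\[
P_\theta(x_v\mid x_{<v})\propto e^{x_vf_v(x_{<v})},\qquad
P^*(x_v\mid x_{<v})\propto e^{x_vf^*_v(x_{<v})}.
\]
Let $G$ be a graph on $[n]$, labeled arbitrarily, with degrees at most $\Delta$, where $\Delta\ge3$. A \textbf{$(\beta,H)$-Ising reward} on $G$ is
\[
R(x)=\exp\Bigl(\sum_{uv\in E(G)}J_{uv}x_ux_v+\sum_vH_vx_v\Bigr),\qquad |J_{uv}|\le\beta,\quad|H_v|\le H.
\]
This class contains spin glasses, random-field models, and the exponentiated cut size.

\section{From Realizability to Optimality}
\label{sec:landscape}

Let $k_\theta(s)=\KL(P_\theta(\cdot\mid s)\|P^*(\cdot\mid s))$. The TB imbalance splits as
\begin{equation}
h_{\theta,z}(\tau)=(z-\log Z)+\sum_{i=1}^n\bigl[\ell_\theta(s_{i-1},s_i)-k_\theta(s_{i-1})\bigr]+\sum_{i=1}^nk_\theta(s_{i-1}).
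\label{eq:split}
\end{equation}
If the heads can represent $P^*$, the first two terms lie in the span of the partial derivatives of $h$. The tangent residual of \cite{hu26}, which is the component of $h$ orthogonal to this span, then comes from the last term alone. That term need not be small. However, it is nonnegative and quadratic in the logit errors, and it affects the gradient of a head only through later steps. We use these facts in place of a bound on the residual. Proofs are in Appendix~\ref{app:landscape}.

For a function $\xi$ on edges, let $\osc_s\xi=\max_{s'}\xi(s,s')-\min_{s'}\xi(s,s')$.

\begin{assumption}[Bounded Model]
\label{as:bounded}
There are $b\in(0,1/2]$ and $\Gamma,D\ge1$ such that $\Theta$ has diameter at most $D$ and, for all $\theta\in\Theta$, all edges, and all trajectories,
\[
P_\theta(s'\mid s)\ge b,\qquad\|\nabla\log p_\theta(\tau)\|_2\le\Gamma,\qquad\|\nabla^2\log p_\theta(\tau)\|_{2\to2}\le\Gamma^2.
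\]
\end{assumption}

\begin{assumption}[Approximate Realizability]
\label{as:real}
There is $\varepsilon\in[0,1]$ such that each $w\in W$ extends to some $\bar\theta=(w,\bar u_1,\ldots,\bar u_n)\in\Theta$ with $\osc_s(f_{\bar\theta}-\log P^*)\le\varepsilon$ at every nonterminal state $s$.
\end{assumption}

\begin{assumption}[Remez Inequality]
\label{as:remez}
There are $K\ge1$ and $\alpha>0$ such that, for every step $i$ and all $\theta,\theta'\in\Theta$ with the same $w$,
\[
\max_{s\in\mathcal S_{i-1}}\osc_s(f_\theta-f_{\theta'})\le K\Bigl(\E_{p_\theta}\bigl[\osc_{s_{i-1}}(f_\theta-f_{\theta'})\bigr]^2\Bigr)^{\alpha}.
\]
\end{assumption}

Only Assumption~\ref{as:real} involves the reward. Given $\theta$, take $\bar\theta$ with the same $w$ and put
\[
\xi=f_\theta-f_{\bar\theta},\qquad a_i=\E_{p_\theta}\bigl[(\osc_{s_{i-1}}\xi)^2\bigr],\qquad M_i=\max_{s\in\mathcal S_{i-1}}\osc_s\xi.
\]

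\begin{lemma}[Backward Error Recursion]
\label{lem:recursion}
Under Assumptions~\ref{as:bounded} and~\ref{as:real}, every step $i$ satisfies
\[
a_i\le\frac{4\,\Gap(\theta)+\varepsilon^2}{b}+\frac{M_i}{b}\sum_{j>i}(a_j+\varepsilon^2).
\]
\end{lemma}

With $M_i$ of constant size, this recursion allows exponential growth over the $n$ steps. The growth stops once $M_i\le b/(3n)$. To reach that level, a Remez inequality with any positive exponent is enough.

\begin{theorem}[Gradient Domination]
\label{thm:landscape}
Suppose Assumptions~\ref{as:bounded}--\ref{as:remez} hold, and define
\[
\kappa=\frac{b^2}{7n}\Bigl(\frac{b}{3nK}\Bigr)^{1/\alpha},\qquad\Lambda=\frac{8n}{b^2\kappa}.
\]
If $\varepsilon^2\le b\kappa/2$, then every $\theta\in\Theta$ satisfies
\begin{align}
\cK(\theta)&\le\frac{n\varepsilon^2}{b}+\Lambda\,\Gap(\theta),
\label{eq:domination}\\
\max_{x\in\mathcal X}\Bigl|\log\frac{p_\theta^\top(x)}{p_R(x)}\Bigr|&\le nK\Bigl(\frac{22\,\cK(\theta)}{b}+2\varepsilon^2\Bigr)^\alpha+n\varepsilon.
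\label{eq:uniform}
\end{align}
\end{theorem}

The next examples show that the theorem tolerates a large tangent residual, and that the Remez inequality cannot be omitted.

\begin{proposition}
\label{prop:examples}
There are models on $\{\pm1\}^n$ with $n$ parameters that satisfy Assumptions~\ref{as:bounded} and~\ref{as:real} with $\varepsilon=0$, constant $b$, and $\Gamma,D=O(\sqrt n)$, of each of the following kinds.
\begin{enumerate}
\item Assumption~\ref{as:remez} holds with constant $K$ and $\alpha=1/2$, but at some $\theta$ the tangent residual has $L_2(p_\theta)$ norm of order $\sqrt n$.
\item Some $\theta$ has $\Gap(\theta)\le n(0.97)^n$ and $\cK(\theta)\ge\log2-(0.97)^n$.
\end{enumerate}
\end{proposition}

\section{From On-Policy Error to Uniform Error}
\label{sec:remez}

A change of measure on whole trajectories cannot give polynomial bounds. Already for independent spins with field $H>0$ and the uniform policy, $\max_xp_R(x)/p_\theta(x)=(1+\tanh H)^n$. We now construct a model for which Assumption~\ref{as:remez} follows from analytic continuation. Proofs are in Appendix~\ref{app:remez}.

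Let $\cC_v$ be the family of connected vertex sets of $G$ that contain $v$. At most $(e\Delta)^{j-1}$ of them have size $j$ \cite[Lemma~2.1]{borgs13}, so at most $(e\Delta)^m$ have size at most $m$. Fix $B\ge1$, $c\in(0,1]$, and numbers $\omega(u,v)\ge0$ such that
\begin{equation}
\sum_{v>u}\omega(u,v)\le B\qquad\text{for every }u.
\label{eq:columns}
\end{equation}

\begin{definition}[Local Rewards and Table Models]
\label{def:local}
A local expansion at $v$ is a sum $f_v=\sum_{S\in\cC_v}f_{v,S}$ in which $f_{v,S}$ depends only on the spins in $S\cap[v-1]$, and
\begin{equation}
\sum_{S\in\cC_v}e^{c|S|}\|f_{v,S}\|_\infty\le B,\qquad
\sum_{S\in\cC_v:\,u\in S}\|f_{v,S}\|_\infty\le\omega(u,v)\quad(u<v).
\label{eq:local}
\end{equation}
A reward is $(B,c,\omega)$-local if every $f_v^*$ has a local expansion. The table model of order $m$ consists of the local expansions with $f_{v,S}=0$ for $|S|>m$. Its head $u_v$ lists the values of the remaining functions $f_{v,S}$.
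\end{definition}

The table model has $N\le n(2e\Delta)^m$ parameters. Each $U_v$ is a polytope, and projecting onto it is a convex quadratic program of size polynomial in $N$. The indicator of a spin pattern is a single ReLU unit, so the model is a two-layer network with a fixed sparse first layer.

The constant $B$ need not be small, and the laws $p_\theta$ visited in training need not have decaying correlations. We use only that flipping one spin changes $p_\theta$ by a bounded factor.

\begin{theorem}[Remez Inequality for Local Expansions]
\label{thm:remez}
Let $p$ be a positive law on $\{\pm1\}^n$ such that flipping one spin changes $\log p$ by at most $Q$. Let $\xi=\sum_{S\in\cC_v}\xi_S$, where $\xi_S$ depends only on the spins in $S$ and $\sum_Se^{c|S|}\|\xi_S\|_\infty\le1$. Then
\[
\|\xi\|_\infty\le4\bigl(\E_p[\xi^2]\bigr)^\alpha,
\]
where $\alpha>0$ depends only on $\Delta$, $Q$, and $c$.
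\end{theorem}

\begin{corollary}
\label{cor:verify}
Let the reward be $(B,c,\omega)$-local, and suppose $2Be^{-cm}\le1$. The table model of order $m$ satisfies Assumptions~\ref{as:bounded}--\ref{as:remez} with
\[
b=\frac1{1+e^{2B}},\qquad\Gamma=2\sqrt N,\qquad D=2B\sqrt N,\qquad\varepsilon=2Be^{-cm},\qquad K=16B,
\]
and with $\alpha>0$ depending only on $\Delta$, $B$, and $c$.
\end{corollary}

It is essential that $K$ and $\alpha$ do not depend on $m$. A comparison of norms that lost a factor $e^{Cm}$ would have to be offset by the approximation error $e^{-cm}$. This would require large $c$, whereas our $c$ tends to zero at the phase transition.

\section{Polynomial-Time Convergence of Stochastic GFlowNet Training}
\label{sec:convergence}

We first turn gradient domination into a bound on the last iterate of SGD. We then specialize to local rewards, and finally show that spin systems are local up to their phase transition. Proofs are in Appendix~\ref{app:convergence}.

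\subsection{General models: from gradient domination to convergence}

The function $\cK$ already accounts for the dependence of the sampling law on $\theta$. Using it as the potential therefore requires no condition on sampler drift.

\begin{theorem}[On-Policy SGD]
\label{thm:sgd}
Under the hypotheses of Theorem~\ref{thm:landscape}, put
\[
A=n/b,\qquad L=4A\Gamma^2,\qquad\sigma=\Gamma\bigl(2A+|z_0-\log Z|\bigr).
\]
For every $\theta_0\in\Theta$, $0<\eta\le1/(2L)$, and $T\ge0$, the iteration \eqref{eq:sgd} satisfies
\begin{equation}
\E\,\cK(\theta_T)\le\frac{2n\varepsilon^2}{b}+\Lambda(4LD^2+\sigma^2)\sqrt\eta+2A\exp\Bigl(-\frac{2L\eta^{3/2}T}{\Lambda}\Bigr).
\label{eq:rate}
\end{equation}
\end{theorem}

\subsection{Local rewards: accuracy at every configuration}

\begin{theorem}[Polynomial-Time Training]
\label{thm:local}
There are constants $C_1,C_2,C_3$, depending only on $\Delta$, $B$, and $c$, with the following property. Let $R$ be $(B,c,\omega)$-local and let $\delta\in(0,1)$. Run \eqref{eq:sgd} on the table model with
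\[
m=\lceil C_1\log(n/\delta)\rceil,\qquad\eta=(\delta/n)^{C_2},
\]
starting from any $\theta_0\in\Theta$ and $z_0=\log R(1,\ldots,1)$. For each $T\ge(n/\delta)^{C_3}$, with probability at least $1-\delta$,
\begin{equation}
e^{-\delta}\le\frac{p_{\theta_T}(x)}{p_R(x)}\le e^{\delta}\qquad\text{for all }x\in\{\pm1\}^n.
\label{eq:goal}
\end{equation}
\end{theorem}

The model has $\mathrm{poly}(n/\delta)$ parameters. An iteration needs one trajectory, one reward value, one gradient, and one projection, so training takes polynomial time. As is customary for SGD, we ignore rounding. Under \eqref{eq:goal}, the symmetric KL divergence is at most $2\delta$, and $R(x)/p_{\theta_T}(x)$ is within a factor $e^{\pm\delta}$ of $Z$ for every $x$.

\subsection{Spin systems: reaching the threshold}

\begin{proposition}[Locality in the Uniqueness Regime]
\label{prop:ising}
Fix $H\ge0$ and $\beta>0$ with $(\Delta-1)\tanh\beta<1$. There are $B$ and $c$, depending only on $(\Delta,\beta,H)$, and a matrix $\omega$ satisfying \eqref{eq:columns}, such that every $(\beta,H)$-Ising reward on $G$ is $(B,c,\omega)$-local. The matrix $\omega$ is computable in polynomial time from $G$ and $(\Delta,\beta,H)$.
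\end{proposition}

Thus a single table model serves all such rewards on $G$. Our main result follows.

\begin{theorem}[Sharp Threshold for GFlowNet Training]
\label{thm:main}
Fix $\Delta\ge3$, $H\ge0$, and $\beta>0$.
\begin{enumerate}
\item Suppose $(\Delta-1)\tanh\beta<1$. For every graph of maximum degree at most $\Delta$, every generation order, and every $(\beta,H)$-Ising reward, on-policy TB training as in Theorem~\ref{thm:local} achieves \eqref{eq:goal} with probability at least $1-\delta$ in time $\mathrm{poly}(n/\delta)$.
\item Suppose $(\Delta-1)\tanh\beta>1$. Unless $\mathrm{NP}=\mathrm{RP}$, no policy that can be trained and evaluated in time $\mathrm{poly}(n/\delta)$ has this guarantee.
\end{enumerate}
\end{theorem}

The second part is a direct consequence of \cite{sly14,galanis16}. On lattices, training succeeds beyond the threshold for general graphs. A law has \textbf{strong spatial mixing} with constants $C_0,c_0>0$ if the following holds for all $v$, all $I\subseteq[n]\setminus\{v\}$, and all $r\ge1$. For any two assignments on $I$ that agree at all vertices at distance less than $r$ from $v$, the two conditional means of $x_v$ differ by at most $C_0e^{-c_0r}$.

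\begin{theorem}[Lattices]
\label{thm:lattice}
Suppose that balls of radius $r\ge1$ in $G$ have at most $C_0r^d$ vertices. Let $p_R$ be a Markov random field on $G$ with strong spatial mixing, and suppose that all its single-site conditional means lie in $[-\mu,\mu]$ for some $\mu<1$. Then $R$ is $(B,c,\omega)$-local with $\omega(u,v)=Ce^{-c\,\mathrm{dist}(u,v)}$, where $B,c,C$ depend only on $(C_0,c_0,d,\mu)$. Hence Theorem~\ref{thm:local} applies.

In particular, it applies to every $(\beta,H)$-Ising reward with nonnegative couplings on a box in $\mathbb Z^d$, $d\ge2$, whenever $\beta$ is below the critical value $\beta_c(\mathbb Z^d)$.
\end{theorem}

\section{Conclusion}

We have shown that on-policy TB training of a polynomial-size GFlowNet samples bounded-degree Ising models in polynomial time, up to the threshold at which the problem becomes intractable. The tangent residual need not be small, because it is of second order and passes only from later steps to earlier ones. Coverage of the target is not needed either, because the error of a local model anywhere is controlled by its on-policy error.

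Several limitations remain. The polynomial degree is large, and our bound on it diverges at the threshold. The proof uses separate heads, a projection, and a fixed backward policy, and the applications use a known graph and a fixed generation order. We do not know whether similar guarantees hold for Flow Matching, Detailed Balance, off-policy sampling, or networks whose output weights are shared across steps.

\appendix

\section{Related Work and Technical Perspective}
\label{app:related}

\subsection{Convergence of GFlowNets}

\paragraph{Comparison with Hu et al.}
The analysis in \cite{hu26} covers several balance losses, off-policy sampling, and moving backward policies, so its scope is wider than ours. It bounds the terminal symmetric KL divergence by $O(\bar\epsilon+T^{-1/2})$, where $\bar\epsilon$ bounds the tangent residual along the run and the constants depend on coverage and conditioning. For on-policy TB, Theorem~\ref{thm:sgd} replaces $\bar\epsilon$ by the error of approximating one policy. Corollary~\ref{cor:verify} then verifies every hypothesis with polynomial constants.

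\paragraph{Tabular results.}
Yu \cite{yu25} bounds gradient norms for variants of the Flow Matching and Detailed Balance losses. Brunswic \cite{brunswic26} proves global convergence of a balance loss on states for finite graphs, with a free mass at each state. Neither gives an accuracy guarantee in time polylogarithmic in the number of states.

\subsection{Connections to Reinforcement Learning and Spin Systems}

\paragraph{Realizability in policy optimization.}
The qualitative principle behind Section~\ref{sec:landscape} is due to Bhandari and Russo \cite{bhandari}. They use backward induction to exclude suboptimal stationary points in finite-horizon problems when a policy class with separate parameters at each step contains an optimal policy. Ged and Veiga \cite{ged} prove global convergence in a realizable entropy-regularized setting, and Chen et al.\ \cite{chen26} prove linear convergence for log-linear policies. Foster et al.\ \cite{foster25} use KL regularization to learn from realizability of the optimal value function alone, by a dedicated exploration algorithm with resets. Anticoncentration has also been combined with realizability in value-based learning \cite{wang21}. Theorem~\ref{thm:landscape} adds a gradient-domination inequality that is polynomial in the horizon, tolerates misspecification, and needs only an arbitrarily small Remez exponent. The Moreau envelope in Theorem~\ref{thm:sgd} is used as in Davis and Drusvyatskiy \cite{davis19}.

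\paragraph{From mean square to supremum.}
Klivans and Meka \cite{klivans17} recover the coefficients of a low-degree polynomial from its mean square under a Markov random field, with a loss at least exponential in the degree. Theorem~\ref{thm:remez} removes the dependence on the degree at the price of a smaller exponent. Analytic continuation in a noise parameter has been used for population recovery \cite{moitra13}.

\paragraph{Local samplers.}
Our locality proofs adapt known constructions. Theorem~\ref{thm:lattice} uses the recursion of Anand and Jerrum \cite{anand22}. Following \cite{liu25}, exact local samplers were recently obtained throughout the uniqueness regime \cite{perfect26,coupling26}. Proposition~\ref{prop:ising} uses Weitz's tree \cite{weitz06} and the idea from \cite{perfect26} of sampling one term of the Taylor series of the tree recursion. We give full proofs because we need a query set that is independent of the conditioned spins, has exponential tails, and has summable inclusion probabilities. Sampling methods have also been used to obtain low-degree approximations for supervised learning \cite{chandra26,feng26}.

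\section{Proofs for Section~\ref{sec:landscape}}
\label{app:landscape}

Fix $\theta$ and omit it from $\ell$ and $k$. Put $\bar\xi=f_{\bar\theta}-\log P^*$. At each state, $\ell(s,\cdot)$ equals $\xi(s,\cdot)+\bar\xi(s,\cdot)$ up to an additive constant.

\paragraph{Elementary bounds.}
The log-ratio of two probability vectors takes both a nonnegative and a nonpositive value. Its absolute value is therefore at most its oscillation. This gives $P^*\ge e^{-\varepsilon}P_{\bar\theta}\ge b/e$, and hence
\begin{equation}
|\ell(s,s')|\le1+\log(1/b)\le1/b,\qquad|\ell(\tau)|\le n/b.
\label{eq:ellbound}
\end{equation}
If every child of $s$ has probability at least $q$, then keeping only the two extreme values of a function $g$ gives
\begin{equation}
\Var(g)\ge\tfrac q2(\osc_sg)^2.
\label{eq:var}
\end{equation}

Let $F(\lambda)=\log\E_{P_\theta(\cdot\mid s)}e^{-\lambda\ell(s,\cdot)}$. Then $F(0)=F(1)=0$ and $F'(0)=-k(s)$, so $k(s)=\int_0^1(1-\lambda)F''(\lambda)\,d\lambda$. Here $F''(\lambda)$ is the variance of $\ell$ under $e^{-F(\lambda)}P_\theta^{1-\lambda}(P^*)^\lambda$. Convexity gives $F\le0$ on $[0,1]$, so these probabilities are at least $b/e$. Using \eqref{eq:var} and $\Var(g)\le(\osc_sg)^2/4$, we obtain
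\begin{equation}
\frac b{11}(\osc_s\ell)^2\le k(s)\le\frac18(\osc_s\ell)^2\le\frac14\bigl((\osc_s\xi)^2+\varepsilon^2\bigr).
\label{eq:kl}
\end{equation}
Finally, the chain rule gives $\cK(\theta)=\sum_i\E_{p_\theta}k(s_{i-1})$.

\paragraph{Proof of Lemma~\ref{lem:recursion}.}
Since $\Theta$ is a product, replacing $u_i$ by $\bar u_i$ keeps the parameter in $\Theta$. Hence
\[
\Gap(\theta)\ge\langle\nabla_{u_i}\cK,u_i-\bar u_i\rangle
=\E_{p_\theta}\Bigl[\ell(\tau)\bigl(\xi(s_{i-1},s_i)-\E[\xi(s_{i-1},s_i)\mid s_{i-1}]\bigr)\Bigr].
\]
The second factor is centered given the past, so the terms of $\ell(\tau)$ before step $i$ contribute zero. Given $s_0,\ldots,s_i$, the terms after step $i$ have mean
\[
V(s_i)=\E\Bigl[\sum_{j>i}k(s_{j-1})\Bigm|s_i\Bigr]\ge0.
\]
Writing $\Cov_s$ and $\Var_s$ for moments under $P_\theta(\cdot\mid s)$, we get
\[
\Gap(\theta)\ge\E_{p_\theta}\Cov_{s_{i-1}}(\xi,\ \xi+\bar\xi+V).
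\]
By Young's inequality and \eqref{eq:var},
\[
\Cov_s(\xi,\xi+\bar\xi)\ge\tfrac12\Var_s\xi-\tfrac12\Var_s\bar\xi\ge\tfrac b4(\osc_s\xi)^2-\tfrac18\varepsilon^2.
\]
Since $V\ge0$ and $\xi$ is within $M_i$ of its conditional mean, we also have $\Cov_s(\xi,V)\ge-M_i\,\E[V(s_i)\mid s_{i-1}=s]$. By \eqref{eq:kl}, $\E V(s_i)\le\frac14\sum_{j>i}(a_j+\varepsilon^2)$. Therefore
\[
\Gap(\theta)\ge\frac b4a_i-\frac{\varepsilon^2}8-\frac{M_i}4\sum_{j>i}(a_j+\varepsilon^2),
\]
which implies the claim. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:landscape}.}
Put $\gamma=(4\,\Gap(\theta)+\varepsilon^2)/b$, so that $\gamma\ge\varepsilon^2$.

Suppose first that $\gamma\le\kappa$. We prove $a_i\le2\gamma$ by downward induction on $i$. If this holds for all $j>i$, then Lemma~\ref{lem:recursion} gives
\begin{equation}
a_i\le\gamma+\frac{3nM_i}{b}\gamma.
\label{eq:bootstrap}
\end{equation}
Both $P_\theta$ and $P_{\bar\theta}$ are at least $b$, so $M_i\le2\log(1/b)\le2/b$. Thus \eqref{eq:bootstrap} yields $a_i\le7n\gamma/b^2$. Assumption~\ref{as:remez} now gives the better bound
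\[
M_i\le K(7n\kappa/b^2)^\alpha=\frac b{3n}.
\]
A second use of \eqref{eq:bootstrap} yields $a_i\le2\gamma$ and completes the induction. By \eqref{eq:kl},
\[
\cK(\theta)\le\frac14\sum_i(a_i+\varepsilon^2)\le n\gamma=\frac{n\varepsilon^2}b+\frac{4n}b\Gap(\theta).
\]
Since $4n/b\le\Lambda$, this proves \eqref{eq:domination} in the first case.

Suppose next that $\gamma>\kappa$. As $\varepsilon^2\le b\kappa/2$, we have $\Gap(\theta)>b\kappa/8$. Then \eqref{eq:ellbound} gives $\cK(\theta)\le n/b\le\Lambda\,\Gap(\theta)$, so \eqref{eq:domination} holds again.

For \eqref{eq:uniform}, use $\osc_s\xi\le\osc_s\ell+\varepsilon$ and the lower bound in \eqref{eq:kl} to get $a_i\le22\,\cK(\theta)/b+2\varepsilon^2$. Every trajectory satisfies
\[
|\ell(\tau)|\le\sum_i\osc_{s_{i-1}}\ell\le\sum_i(Ka_i^\alpha+\varepsilon).
\]
The ratio $p_\theta^\top(x)/p_R(x)$ is the mean of $e^{\ell(\tau)}$ under $p_B(\cdot\mid s_n=x)$, so its logarithm obeys the same bound. \hfill$\square$

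\paragraph{Proof of Proposition~\ref{prop:examples}.}
Both models have one bounded feature and one bounded parameter per step, which gives the stated $b$, $\Gamma$, and $D$.

\emph{Part 1.} Take $R\equiv1$ and $n$ divisible by three. Split the spins into consecutive triples. In each triple use
\[
f_1=u_1,\qquad f_2=u_2,\qquad f_3=u_3\mathbf 1\{x_1=x_2\},\qquad u_1,u_2,u_3\in[-1,1].
\]
The zero parameter represents the target. Since $p_\theta(x_1=x_2)\ge b$, Assumption~\ref{as:remez} holds with $K=b^{-1/2}$ and $\alpha=1/2$. Set $(u_1,u_2,u_3)=(0,0,1)$ in every triple. Each triple then contributes $k_0(1+x_1x_2)/2$ to the last sum in \eqref{eq:split}, for an absolute constant $k_0>0$. The $n/3$ products $x_1x_2$ are orthonormal, and they are orthogonal to all partial derivatives of $h$. The residual therefore has norm $\frac{k_0}2\sqrt{n/3}$.

\emph{Part 2.} Let $r(x)=\prod_v(1+x_v/2)$ and $R=1+r$. The target is an equal mixture of the uniform law and the product law with means $1/2$, so $0\le f_v^*\le\artanh(1/2)<1$. Use $f_v=u_vf_v^*$ with $u_v\in[0,1]$. At $\theta=0$ the policy is uniform and $\ell=\log2-\log(1+r)$. Moreover,
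\[
\E\log(1+r)\le\E\sqrt r=\Bigl(\frac{\sqrt{3/2}+\sqrt{1/2}}2\Bigr)^n\le(0.97)^n.
\]
This gives the bound on $\cK(0)$. It also gives $|\partial_{u_v}\cK(0)|=|\E[(\ell-\log2)x_vf_v^*]|\le(0.97)^n$, and summing over $v$ bounds the gap. \hfill$\square$

\section{Proofs for Section~\ref{sec:remez}}
\label{app:remez}

\paragraph{Proof of Theorem~\ref{thm:remez}.}
Put $a=\E_p[\xi^2]\le1$. If $a=0$, then $\xi\equiv0$, so assume $a>0$. Write $x^U$ for the configuration $x$ with the spins in $U$ flipped.

\emph{A good base point.}
Fix an integer $k\ge0$, to be chosen below. Let $\mathcal A$ consist of the empty set and all subsets of the sets $S\in\cC_v$ with $|S|\le k$. This family is closed under taking subsets, and $|\mathcal A|\le(2e\Delta)^k$. For $U\in\mathcal A$ we have $p(x)\le e^{Qk}p(x^U)$. Hence
\[
\E_{x\sim p}\sum_{U\in\mathcal A}\xi(x^U)^2\le(2\Delta e^{Q+1})^ka.
\]
We may therefore fix a single configuration $x$ such that
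\begin{equation}
|\xi(x^U)|\le(2\Delta e^{Q+1})^{k/2}\sqrt a\qquad\text{for all }U\in\mathcal A.
\label{eq:base}
\end{equation}

\emph{An interpolating polynomial.}
Every configuration has the form $x^Y$ for some $Y\subseteq[n]$. Fix $Y$. For a function $g$, put $\partial_Tg=\sum_{U\subseteq T}(-1)^{|T\setminus U|}g(x^U)$ and
\begin{equation}
\Psi_g(\lambda)=\sum_{U\subseteq Y}\lambda^{|U|}(1-\lambda)^{|Y\setminus U|}g(x^U)=\sum_{T\subseteq Y}\lambda^{|T|}\partial_Tg,\qquad\lambda\in\mathbb C.
\label{eq:poly}
\end{equation}
The second form follows by expanding the powers of $1-\lambda$. Note that $\Psi_\xi(1)=\xi(x^Y)$.

For $g=\xi_S$, we have $\partial_Tg=0$ unless $T\subseteq S$, so $Y$ may be replaced by $Y\cap S$ in \eqref{eq:poly}. The first form then gives
\begin{equation}
|\Psi_\xi(\lambda)|\le\sum_S\bigl(|\lambda|+|1-\lambda|\bigr)^{|S|}\|\xi_S\|_\infty\le1
\label{eq:ellipse}
\end{equation}
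on the ellipse $\Omega=\{\lambda:|\lambda|+|1-\lambda|\le e^c\}$.

\emph{Smallness near zero.}
Let $r=(e^{c/2}-1)/2<1$. The closed disk $|\lambda|\le r$ lies in the interior of $\Omega$. On this disk, use the second form in \eqref{eq:poly}. By \eqref{eq:base}, the terms with $T\in\mathcal A$ contribute at most $C^k\sqrt a$, where $C=4e\Delta(2\Delta e^{Q+1})^{1/2}$. If $T\notin\mathcal A$, then $\partial_T\xi_S\ne0$ forces $|S|>k$. Since $|\partial_T\xi_S|\le2^{|T|}\|\xi_S\|_\infty$, these terms contribute at most
\[
\sum_{|S|>k}\sum_{T\subseteq S}(2r)^{|T|}\|\xi_S\|_\infty=\sum_{|S|>k}e^{c|S|/2}\|\xi_S\|_\infty\le e^{-ck/2}.
\]
Choose $k$ to be the largest integer with $(Ce^{c/2})^k\sqrt a\le1$. Then
\begin{equation}
|\Psi_\xi(\lambda)|\le2e^{-ck/2}\le4a^{\alpha_0}\quad\text{for }|\lambda|\le r,\qquad
\alpha_0=\frac{c}{4\log(Ce^{c/2})}.
\label{eq:disk}
\end{equation}

\emph{Continuation to one.}
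The point $1$ lies in the open region between the circle $|\lambda|=r$ and $\partial\Omega$. Let $\vartheta\in(0,1)$ be the value at $1$ of the harmonic function on this region that equals one on the circle and zero on $\partial\Omega$. It depends only on $c$. Since $\log|\Psi_\xi|$ is subharmonic, the maximum principle with \eqref{eq:ellipse} and \eqref{eq:disk} gives
\[
|\xi(x^Y)|=|\Psi_\xi(1)|\le(4a^{\alpha_0})^\vartheta\le4a^{\alpha_0\vartheta}.
\]
As $Y$ was arbitrary, the theorem holds with $\alpha=\alpha_0\vartheta$. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:verify}.}
By \eqref{eq:local}, each logit $f_v$ and each table entry is at most $B$ in absolute value. This gives $b$ and $D$. We have
\begin{equation}
\log p_\theta(x)=\sum_v\bigl[x_vf_v-\log(2\cosh f_v)\bigr],
\label{eq:logp}
\end{equation}
and $f_v$ is linear in $\theta$ with coefficients in $\{0,1\}$. Each summand has first derivative at most $2$ and second derivative at most $1$ in absolute value, as a function of $f_v$. This gives $\Gamma$.

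Deleting the terms with $|S|>m$ from the expansion of $f_v^*$ preserves \eqref{eq:local} and changes $f_v^*$ by at most $Be^{-cm}$. The oscillation of $x_vy$ over $x_v=\pm1$ is $2|y|$, which gives $\varepsilon$.

Now flip the spin $x_u$. The summand $v=u$ in \eqref{eq:logp} changes by at most $2B$. For $v>u$, the logit $f_v$ changes by at most $2\omega(u,v)$, so its summand changes by at most $4\omega(u,v)$. By \eqref{eq:columns}, $p_\theta$ satisfies the hypothesis of Theorem~\ref{thm:remez} with $Q=6B$. Apply that theorem to $(f_v-f_v')/(2B)$, where $f_v$ and $f'_v$ are the logits of $\theta$ and $\theta'$. This gives Assumption~\ref{as:remez} with $K=16B$. \hfill$\square$

\section{Proofs for Section~\ref{sec:convergence}}
\label{app:convergence}

\subsection{Convergence of SGD}

\paragraph{Proof of Theorem~\ref{thm:sgd}.}
\emph{Smoothness and noise.}
Write $\psi=\nabla\log p_\theta(\tau)$. Differentiating the finite sum that defines $\cK$ gives
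\[
\nabla\cK=\E[\ell\psi],\qquad\nabla^2\cK=\E\bigl[(\ell+1)\psi\psi^\top+\ell\,\nabla^2\log p_\theta\bigr].
\]
By \eqref{eq:ellbound}, $|\ell|\le A$, so $\|\nabla^2\cK\|\le(2A+1)\Gamma^2\le L$ on $\Theta$. The negative part of $\ell$ has mean at most $\sum_\tau(p_B-p_\theta)_+\le\sqrt{\cK/2}$, by $\log y\le y-1$ and Pinsker's inequality. Thus $\E|\ell|\le\cK+\sqrt{2\cK}\le2\sqrt{A\cK}$, and
\begin{equation}
\|\nabla\cK\|_2^2\le L\cK.
\label{eq:selfbound}
\end{equation}
Next, $z_{t+1}-\log Z=(1-\eta)(z_t-\log Z)-\eta\ell_{\theta_t}(\tau_t)$. By induction, $|z_t-\log Z|\le\max\{A,|z_0-\log Z|\}$. The stochastic gradient in $\theta$ therefore has norm at most $\sigma$.

\emph{The envelope.}
For $\theta\in\Theta$, define
\[
\Phi(\theta)=\min_{y\in\Theta}\bigl[\cK(y)+L\|y-\theta\|_2^2\bigr],
\]
and let $\hat y$ be a minimizer. Clearly $0\le\Phi\le\cK$. Smoothness, Young's inequality, and \eqref{eq:selfbound} give
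\begin{equation}
\cK(\theta)\le\cK(\hat y)+\frac{\|\nabla\cK(\hat y)\|_2^2}{2L}+L\|\theta-\hat y\|_2^2\le2\Phi(\theta).
\label{eq:envelope}
\end{equation}
Smoothness also gives
\[
\langle\nabla\cK(\theta),\theta-\hat y\rangle\ge\cK(\theta)-\cK(\hat y)-\tfrac L2\|\theta-\hat y\|_2^2\ge\cK(\theta)-\Phi(\theta).
\]
Let $\theta'$ attain $\Gap(\theta)$, and use $y=\theta+\sqrt\eta(\theta'-\theta)$ in the definition of $\Phi$. With $\cK_0=n\varepsilon^2/b$ and \eqref{eq:domination}, this yields
\[
\cK(\theta)-\Phi(\theta)\ge\sqrt\eta\,\Gap(\theta)-2L\eta D^2\ge\frac{\sqrt\eta}\Lambda\bigl(\Phi(\theta)-\cK_0\bigr)-2L\eta D^2.
\]

\emph{The recursion.}
Let $\hat y_t$ be the minimizer for $\theta_t$, and let $\E_t$ condition on the past. Projection does not increase the distance to $\hat y_t$, so
\[
\E_t\Phi(\theta_{t+1})\le\cK(\hat y_t)+L\,\E_t\|\theta_{t+1}-\hat y_t\|_2^2
\le\Phi(\theta_t)-2L\eta\langle\nabla\cK(\theta_t),\theta_t-\hat y_t\rangle+L\eta^2\sigma^2.
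\]
Put $q=2L\eta^{3/2}/\Lambda\le1$. The last three displays imply
\[
\E_t\Phi(\theta_{t+1})-\cK_0\le(1-q)\bigl(\Phi(\theta_t)-\cK_0\bigr)+L\eta^2(4LD^2+\sigma^2).
\]
Iterating from $\Phi(\theta_0)\le A$ gives
\[
\E\Phi(\theta_T)\le\cK_0+Ae^{-qT}+\tfrac12\Lambda(4LD^2+\sigma^2)\sqrt\eta.
\]
Now apply \eqref{eq:envelope}. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:local}.}
Take the constants of Corollary~\ref{cor:verify}. Since $b$, $K$, and $\alpha$ depend only on $(\Delta,B,c)$, the numbers $\kappa$ and $\chi=(\delta/(2nK))^{1/\alpha}$ are at least an inverse polynomial in $n/\delta$. They do not depend on $m$. Also $p_R(x)\ge b^n$ for every $x$, so $|z_0-\log Z|\le A$.

Put $\chi'=\delta b\chi/132$. First choose $C_1$ so that $\varepsilon=2Be^{-cm}$ satisfies
\[
\varepsilon^2\le\min\Bigl\{\frac{b\kappa}2,\ \frac\chi4,\ \frac{\delta^2}{4n^2},\ \frac{b\chi'}{2n}\Bigr\}.
\]
Then $N$, $D$, $L$, $\sigma$, and $\Lambda$ are at most polynomial in $n/\delta$. Next choose $C_2$ so that $\eta\le1/(2L)$ and the second term in \eqref{eq:rate} is at most $\chi'$. Finally, choose $C_3$ so that the third term is at most $\chi'$.

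Theorem~\ref{thm:sgd} gives $\E\,\cK(\theta_T)\le3\chi'=\delta b\chi/44$. By Markov's inequality, $\cK(\theta_T)\le b\chi/44$ with probability at least $1-\delta$. On this event, the right side of \eqref{eq:uniform} is at most $nK\chi^\alpha+n\varepsilon\le\delta$. \hfill$\square$

\subsection{Locality of spin systems}

We use two observations in both locality proofs.

\paragraph{Estimators give expansions.}
Suppose that one random seed, whose law does not depend on $x$, determines a set $\mathbf S\in\cC_v$ and a function $Y(x)$. Suppose that $Y$ depends only on the spins in $\mathbf S\cap[v-1]$, that $|Y|\le B_0$, and that $\E Y(x)=f_v^*(x)$ for every $x$. Then the functions $f_{v,S}=\E[Y\mathbf 1\{\mathbf S=S\}]$ sum to $f_v^*$, and
\begin{equation}
\sum_Se^{c|S|}\|f_{v,S}\|_\infty\le B_0\,\E e^{c|\mathbf S|},\qquad
\sum_{S\ni u}\|f_{v,S}\|_\infty\le B_0\Pr(u\in\mathbf S).
\label{eq:estimator}
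\end{equation}

\paragraph{Subcritical recursions have exponential tails.}
Suppose that a procedure starts with at most $X_0$ calls. Suppose also that the number of calls generated by each call, given the previously explored calls, is stochastically dominated by a variable $X$. Assume that $\E X<1$ and that $X_0$ and $X$ have finite exponential moments. The total number of calls exceeds $j$ with probability at most $\Pr(X_0+X_1+\cdots+X_j>j)$, for independent copies $X_1,\ldots,X_j$ of $X$. By Chernoff's bound this decays exponentially in $j$, with constants depending only on the two laws.

\paragraph{Proof of Proposition~\ref{prop:ising}.}
\emph{The tree recursion.}
Fix $v$. Given $x_{<v}$, the remaining spins form an Ising model on $G[\{v,\ldots,n\}]$. Its field at $j$ is $H_j+\sum_{u<v,\,u\sim j}J_{uj}x_u$. Consider the finite tree whose nodes $\pi$ are the self-avoiding paths from $v$ in this subgraph. We write $\pi'\succ\pi$ if $\pi'$ extends $\pi$ by one edge. The root $o$ has at most $\Delta$ children, and every other node has at most $\Delta-1$.

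Weitz's identity \cite{weitz06}, in its form for edge-dependent two-spin interactions \cite{zhang11}, states that $f_v^*=L_o$, where
\[
L_\pi=H_\pi+\sum_{\pi'\succ\pi}g_{\pi'}(L_{\pi'}),\qquad g_\pi(y)=\artanh(\tanh J_\pi\tanh y).
\]
Here $J_\pi$ is the coupling on the last edge of $\pi$. The number $H_\pi$ is the field at the endpoint of $\pi$, plus a term $\pm J_{ij}$ for each edge $ij$ from that endpoint that closes a cycle. The signs do not depend on $x$. Thus $H_\pi$ depends on $x$ only through the neighbors of the endpoint in $[v-1]$.

Put $\varrho_0=\tanh\beta$. On the real line, $|g_\pi|\le\beta$ and $|g_\pi'|\le\varrho_0$. Moreover,
\[
g_\pi'(y)=\tfrac12\bigl(\tanh(y+J_\pi)-\tanh(y-J_\pi)\bigr)
\]
is analytic and at most one in modulus on the strip $|\operatorname{Im}y|\le1/2$. Cauchy's estimate gives $|g_\pi^{(j)}(y)|/j!\le2^{j-1}$ for real $y$.

Fix $\varrho$ with $\varrho_0<\varrho<1/(\Delta-1)$. Define $p_1=\varrho_0$ and $p_j=(2r)^{j-1}$ for $j\ge2$, where $r\in(0,1/4)$ is so small that $\sum_{j\ge1}jp_j\le\varrho$. Then $p_0=1-(\Delta-1)\sum_{j\ge1}p_j$ is positive.

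\emph{Expansion around a truncated recursion.}
Let $L_\pi^{(0)}=H_\pi$ and $L_\pi^{(i+1)}=H_\pi+\sum_{\pi'\succ\pi}g_{\pi'}(L_{\pi'}^{(i)})$. For $\pi\ne o$, induction gives
\[
|L_\pi^{(i+1)}-L_\pi^{(i)}|\le(\Delta-1)\beta\bigl((\Delta-1)\varrho_0\bigr)^i.
\]
Choose a constant $k$ for which the right side at $i=k$ is at most $rp_0$. For $\pi\ne o$ and $j\geq1$, define
\[
y_\pi=\frac{L_\pi-L_\pi^{(k)}}r,\qquad
a_{\pi,0}=\frac{L_\pi^{(k+1)}-L_\pi^{(k)}}r,\qquad
a_{\pi,j}=\frac{r^{j-1}g_\pi^{(j)}(L_\pi^{(k)})}{j!}.
\]
Then $|a_{\pi,j}|\le p_j$ for all $j\ge0$ and all $x$. We claim that $|y_\pi|\le1$ and
\begin{equation}
y_\pi=a_{\pi,0}+\sum_{\pi'\succ\pi}\sum_{j\ge1}a_{\pi',j}\,y_{\pi'}^j.
\label{eq:series}
\end{equation}
Indeed, if $|y_{\pi'}|\le1$ for all children, then Taylor expansion of $g_{\pi'}$ at $L^{(k)}_{\pi'}$ gives \eqref{eq:series}. It follows that $|y_\pi|\le p_0+(\Delta-1)\sum_{j\ge1}p_j=1$. Induction from the leaves proves the claim. The same expansion at the root gives
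\begin{equation}
f_v^*=L_o^{(k+1)}+r\sum_{\pi'\succ o}\sum_{j\ge1}a_{\pi',j}\,y_{\pi'}^j.
\label{eq:root}
\end{equation}

\emph{The estimator.}
A call at $\pi\ne o$ selects at most one pair $(\pi',j)$ with $\pi'\succ\pi$ and $j\ge1$, each with probability $p_j$. If it selects a pair, it makes $j$ independent calls at $\pi'$ and returns their product times $a_{\pi',j}/p_j$. With the remaining probability $q_\pi\ge p_0$, it returns $a_{\pi,0}/q_\pi$. By induction and \eqref{eq:series}, the output lies in $[-1,1]$ and has mean $y_\pi$.

The single call at the root treats its children independently. For each child $\pi'$, it selects $j\ge1$ with probability $p_j$ and forms the same product, and otherwise it uses zero. It returns $L_o^{(k+1)}$ plus $r$ times the sum of these values. By \eqref{eq:root}, its output $Y$ has mean $f_v^*$, and $|Y|\le B_0:=H+\Delta\beta+\Delta$. None of the selection probabilities depends on $x$.

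\emph{The set of spins used.}
Say that a call at $\pi$ reads $\pi$ and its descendants up to $k+1$ levels below it. Let $\mathbf S$ consist of the endpoints of all nodes that are read, together with their neighbors in $[v-1]$. The nodes that are read form a subtree containing $o$, so $\mathbf S\in\cC_v$. The output $Y$ depends only on the spins in $\mathbf S\cap[v-1]$.

The number of calls generated by a nonroot call is dominated by a variable $X$ with $\Pr(X=j)=(\Delta-1)p_j$ for $j\ge1$. This variable has a geometric tail and mean at most $(\Delta-1)\varrho<1$. The number generated by the root is dominated by a sum of $\Delta$ copies of $X$. Since $|\mathbf S|$ is at most a constant times the number of calls, $\E e^{c|\mathbf S|}$ is bounded for some constant $c\in(0,1]$.

A call makes at most $\varrho$ calls on average at each child. A node at depth $i$ is therefore called with probability at most $\varrho^i$. It is read only if its ancestor at depth $\max\{i-k-1,0\}$ is called, which has probability at most $\varrho^{i-k-1}$. If $u<v$ belongs to $\mathbf S$, then some node that is read extends by one edge to a self-avoiding path from $v$ to $u$. Let $N_i(u,v)$ count the non-backtracking walks of length $i$ between $u$ and $v$ in $G$. A union bound gives
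\[
B_0\Pr(u\in\mathbf S)\le\omega(u,v):=B_0\varrho^{-k-2}\sum_{i=1}^nN_i(u,v)\varrho^i.
\]
The numbers $N_i(u,v)$ are computable by dynamic programming. Since $\sum_vN_i(u,v)\le\Delta(\Delta-1)^{i-1}$ and $(\Delta-1)\varrho<1$, the sums $\sum_v\omega(u,v)$ are bounded by a constant. By \eqref{eq:estimator}, conditions \eqref{eq:columns} and \eqref{eq:local} hold for some $B$ depending only on $(\Delta,\beta,H)$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:main}.}
The first part follows from Proposition~\ref{prop:ising} and Theorem~\ref{thm:local}.

For the second part, we use the following result \cite{sly14,galanis16}. Let $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no fully polynomial randomized approximation scheme for $Z$ on $\Delta$-regular graphs with $J_{uv}\equiv-\beta$ and zero fields. A trained policy $p$ satisfying \eqref{eq:goal} with $\delta\le1/4$ would give such a scheme, by returning $R(x)/p(x)$ at any fixed $x$. \hfill$\square$

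\paragraph{Proof of Theorem~\ref{thm:lattice}.}
Put $\mu'=(1+\mu)/2$ and $q=C_0e^{-c_0r}/(\mu'-\mu)$. Choose the integer $r$ so large that $qC_0r^d\le1/2$.

\emph{Estimating a conditional mean.}
A call receives a vertex $j$ and an assignment on a set $I\not\ni j$. Let $O$ be the set of vertices outside $I$ at distance exactly $r$ from $j$. For $y\in\{\pm1\}^O$, let $M(y)$ be the mean of $x_j$ given the assignment on $I$ and $x_O=y$. By the Markov property, $M(y)$ depends only on the spins in the ball of radius $r$ about $j$.

With probability $1-q$, the call returns $M(\mathbf 1)$. Otherwise it generates $y$ one vertex at a time, in a fixed order. For each vertex it makes a recursive call, with the assignment extended by the part of $y$ generated so far. It sets the spin to $+1$ if a fresh uniform variable on $[-1,1]$ is below the returned value, and to $-1$ otherwise. It then returns
\[
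M(\mathbf 1)+\frac{M(y)-M(\mathbf 1)}q.
\]
By strong spatial mixing, every output lies in $[-\mu',\mu']$. A call generates a bounded number of calls, with mean at most $1/2$. The vertices that are called depend only on the coins of bias $q$, and not on any spin values.

If all calls at depth $i$ return exact conditional means, then induction shows that every $y$ has its correct conditional law and every output is unbiased. This replacement affects the result with probability at most $2^{-i}$. Letting $i\to\infty$ shows that the procedure itself is unbiased.

\emph{Estimating the logit.}
We have $f_v^*=\artanh\E[x_v\mid x_{<v}]$. Draw an odd integer $j\geq1$ with probability $(\mu')^j/(j\artanh\mu')$. Make $j$ independent calls at $v$ with $I=[v-1]$, obtaining $Y_1,\ldots,Y_j$, and return
\[
Y=\artanh(\mu')\prod_{i=1}^j\frac{Y_i}{\mu'}.
\]
The power series of $\artanh$ gives $\E Y=f_v^*$, and $|Y|\le\artanh\mu'$.

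Let $\mathbf S$ be the union of the balls of radius $r$ about the called vertices. It is connected and contains $v$. Its size has an exponential moment, by the observation on subcritical recursions. Connectedness gives
\[
\Pr(u\in\mathbf S)\le e^{-c\,\mathrm{dist}(u,v)}\,\E e^{c|\mathbf S|}.
\]
Polynomial growth bounds the sum of the right side over $v$ by a constant. Locality now follows from \eqref{eq:estimator}.

\emph{Ferromagnets.}
For Ising rewards on a box, we may take $\mu=\tanh(H+2d\beta)$. Ding, Song, and Sun \cite{ding23} prove the following for nonnegative couplings on any finite graph. Among all external fields with values in $[-\infty,\infty]$, the zero field maximizes the difference between the means of a spin under plus and minus boundary conditions. In zero field with $\beta<\beta_c(\mathbb Z^d)$, this difference decays exponentially in the distance to the boundary \cite{duminil19}. By Griffiths' inequality, the same bound holds for smaller couplings and for balls cut by the sides of the box. Treat the spins on which two assignments agree as infinite fields, and bound the remaining assigned spins by plus and minus using monotonicity. This gives strong spatial mixing with constants depending only on $d$ and $\beta$. \hfill$\square$

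\end{document}
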